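\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title[The cost of quasi-optimality for reduced optimality systems]{The Cost of Quasi-Optimality in Galerkin Reduced Basis Methods for Parabolic Optimal Control Problems in Space-Time Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this work, we ask how many basis functions each snapshot must contribute for the Galerkin reduction of a parabolic optimality system to be quasi-optimal. We consider piecewise constants in time with step $\Delta t$, a penalization $\alpha\le1$, coinciding control and observation domains, and a parameter that enters only the coercive state form and the data. Errors are measured in the $L^2(0,T;H^1)$ norm of the state and of the rescaled adjoint. Let $\Lambda=\Delta t^{-1}+\alpha^{-1/2}$. On meshes that resolve the length $\Lambda^{-1/2}$ in the control domain, we prove that the best C\'ea constant attainable with $m\ge2$ functions generated linearly from each snapshot has the exact order $\Lambda^{1/(2\lfloor m/2\rfloor)}$, in the worst case over snapshots and right-hand sides. The usual aggregated spaces have $m=4$, but their constant has order $\Lambda^{1/2}$. For a bounded constant, a number of functions per snapshot of order $\log\Lambda$ is sufficient, and it is necessary even for nonlinear constructions. With such spaces, the greedy algorithm satisfies width estimates that are uniform in $\Delta t$ and $\alpha$. With aggregated spaces it does not: on a two-parameter heat control problem, a relative error equal to one persists for any prescribed number of iterations, once the training set is large enough and $\Delta t$ is small enough. The general results also hold for steady problems.
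\end{abstract}

\maketitle

\section{Introduction}

Parametrized optimal control problems (OCP($\bmu$)s) often have to be solved for many values of the parameter $\bmu$. When the governing equation is parabolic, each solution couples a forward and a backward evolution, and repeated high-fidelity computations soon become too expensive. Reduced basis (RB) methods replace them with a Galerkin projection onto a small space built from a few solutions, called snapshots.

The optimality system is indefinite, so the span of the snapshots has to be enlarged before projecting. The standard choice is the \emph{aggregated space} \cite{Dede,Karcher,Negri}, in which state and adjoint snapshots are pooled and used for both variables. Each snapshot then contributes four basis functions. Strazzullo, Ballarin and Rozza \cite{SBR} applied this strategy to parabolic problems in space-time formulation. For coinciding control and observation domains, they found an explicit lower bound for the inf-sup constant in the $L^2(0,T;H^1)$ norm, independent of the time step $\Delta t$, and they used it to certify a greedy algorithm.

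The continuity constant in that norm, however, grows like $\Delta t^{-1}$. Hence the inf-sup bound does not show that the reduced solution is close to the best approximation, and this is the property on which the convergence theory of greedy algorithms rests \cite{Binev,DPW}. The goal of this work is to answer the following question: \emph{how many basis functions per snapshot does a C\'ea lemma cost?}

The closest result known to us is due to Gaspoz, Kreuzer, Veeser and Wollner \cite[Remark 3.3]{GKVW}. For steady coercive problems with coinciding control and observation, and with a common space for both variables, they prove quasi-optimality uniformly in the penalization $\alpha$ in a stronger norm. They observe that a growth like $\alpha^{-1/4}$ is not excluded in the norm used here. For parabolic problems, stability can be gained by changing the formulation, through least squares \cite{FK,GS,HKS} or through transformed test functions \cite{LR,SZ}. In particular, the control formulation of \cite{GS} is quasi-optimal on arbitrary subspaces, in a stronger norm and with a bound of order $\alpha^{-1}$. One can also build a separate test space \cite{DahmenPW,ZN}, and for Stokes-type systems the size of stabilizing enrichments is discussed in \cite{GV}. We are not aware of a lower bound valid for all enrichments of an optimality system, nor of an enrichment shown to be optimal.

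We work with coinciding control and observation domains, and with a parameter that enters only the state form and the data. The lower bounds on general enrichments are worst-case statements and require the mesh condition (R) of Section \ref{sec:HF}. With $\Lambda=\Delta t^{-1}+\alpha^{-1/2}$, our findings are the following.
\begin{itemize}
\item[$\circ$] The best C\'ea constant for $m\ge2$ functions generated linearly from each snapshot has the exact order $\Lambda^{1/(2\lfloor m/2\rfloor)}$, with constants independent of $m$ (Theorem \ref{th:main}). Aggregated spaces give $\Lambda^{1/2}$ (Theorem \ref{th:agg}), whereas $\Lambda^{1/4}$ is possible at the same dimension.
\item[$\circ$] A bounded constant is reached with $m$ of order $\log\Lambda$ (Theorem \ref{th:upper}). No choice of Galerkin spaces, linear or not, removes the logarithm (Theorem \ref{th:nonlinear}).
\item[$\circ$] With the new spaces, the greedy algorithm satisfies the classical width estimates uniformly in $\Delta t$ and $\alpha$ (Theorem \ref{th:greedy}). The algorithm of \cite{SBR} does not converge uniformly in $\Delta t$ and in the training set, already for a heat equation with two parameters (Theorem \ref{th:example}).
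\end{itemize}

The paper is organized as follows. Section \ref{sec:problem} states the problem. Section \ref{sec:HF} introduces the space-time discretization and studies the spectrum of the optimality system. Section \ref{sec:RB} contains the construction of the reduced spaces, the lower bounds and the greedy algorithm. Section \ref{sec:test} analyzes a test case, and Section \ref{sec:end} draws some conclusions.

\section{Problem Formulation}\label{sec:problem}

This Section fixes the class of OCP($\bmu$)s under study. Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, and let $Y$ be the space of functions of $H^1(\Omega)$ that vanish on the Dirichlet boundary, with the $H^1$ norm. Let $\omega\subseteq\Omega$ be measurable and let $0<\alpha\le1$. For $\bmu\in\cP$, we minimize
\[
\frac12\int_0^T\|y-y_d(\bmu)\|_{L^2(\omega)}^2\,dt+\frac\alpha2\int_0^T\|u\|_{L^2(\omega)}^2\,dt
\]
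under the constraints $y(0)=y_0(\bmu)$ and
\[
\la\partial_ty,v\ra_{Y^*,Y}+a(y,v;\bmu)=\int_\omega uv\,dx+\int_\Omega f(\bmu)v\,dx\qquad\forall v\in Y .
\]
The data are square integrable. Throughout the paper, we assume that
\begin{enumerate}
\item[(a)] the control and the observation act on the same set $\omega$;
\item[(b)] $a(v,v;\bmu)\ge\gamma\|v\|_Y^2$ and $|a(v,w;\bmu)|\le c_a\|v\|_Y\|w\|_Y$ for all $\bmu\in\cP$, with $\gamma>0$;
\item[(c)] the parameter enters only $a$, $f$, $y_0$ and $y_d$.
\end{enumerate}
We write $\kappa=c_a/\gamma\geq1$. The form $a$ need not be symmetric. The Graetz flow with physical parametrization of \cite{SBR} satisfies these assumptions, while a geometrical parametrization in general violates (c).

The adjoint variable $p$ is related to the control by $\alpha u=p$ in $\omega$. Following \cite{GKVW}, we use the rescaled adjoint $q=\alpha^{-1/2}p$. In the next Section, we discretize the system for $(y,q)$.

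\section{Space-Time Discretization: the High-Fidelity System}\label{sec:HF}

This Section recalls the scheme of \cite{SBR}, in symmetric form, and proves the two properties that we need: definiteness on a fixed pair of subspaces, and the presence of eigenvalues at all scales.

\subsection{Discrete optimality system and well-posedness}
Let $S_{N_t}\subset L^2(0,T)$ be the space of piecewise constants on $N_t$ intervals of length $\Delta t$. Define $D:S_{N_t}\to S_{N_t}$ by $(D\varphi)_i=(\varphi_i-\varphi_{i-1})/\Delta t$, with $\varphi_0=0$. Let $Y_h\subset Y$ be finite-dimensional, and set
\[
\cQ=S_{N_t}\otimes Y_h,\qquad X=\cQ\times\cQ,\qquad\Lambda=\Delta t^{-1}+\alpha^{-1/2}\ge1 .
\]
On $\cQ$ and on $X$, we denote by $\la\cdot,\cdot\ra$ and $\|\cdot\|$ the scalar product and the norm of $L^2(0,T;Y)$. For $\alpha=1$ this is the norm of \cite{SBR}. We denote by $(\cdot,\cdot)_\Omega$ and $(\cdot,\cdot)_\omega$ the $L^2$ products on $(0,T)\times\Omega$ and $(0,T)\times\omega$, with norms $|\cdot|$ and $|\cdot|_\omega$. Thus $|\cdot|_\omega\le|\cdot|\le\|\cdot\|$.

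The operator $I-\Delta t\,D$ is a shift, hence a contraction. It follows that, for $v\in\cQ$,
\begin{equation}\label{eq:D}
|Dv|\le\frac2{\Delta t}|v|,\qquad\max\{|Dv|^2,|D^Tv|^2\}\le\frac2{\Delta t}(Dv,v)_\Omega .
\end{equation}
For $x=(y,q)$ and $x'=(v,w)$, we define self-adjoint operators on $X$ by
\begin{align*}
\la Gx,x'\ra&=(Dy,w)_\Omega+(Dv,q)_\Omega+\alpha^{-1/2}\big[(y,v)_\omega-(q,w)_\omega\big],\\
\la A_\bmu x,x'\ra&=\int_0^T\big[a(y,w;\bmu)+a(v,q;\bmu)\big]\,dt .
\end{align*}
The high-fidelity problem reads: given $\bmu\in\cP$, find $x(\bmu)\in X$ such that
\begin{equation}\label{eq:HF}
B_\bmu x(\bmu)=\cF(\bmu),\qquad B_\bmu=G+A_\bmu,
\end{equation}
where $\la\cF,x'\ra=(f,w)_\Omega+\int_\Omega y_0w_1\,dx+\alpha^{-1/2}(y_d,v)_\omega$. By assumption (c), $G$ does not depend on $\bmu$. The next lemma is a symmetric version of the stability argument in \cite[Lemma 1]{SBR}.

\begin{lemma}\label{lem:basic}
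Let $X_\pm=\{(v,\pm v):v\in\cQ\}$. For all $\bmu,\bmu'\in\cP$,
\begin{enumerate}
\item[(i)] $\|A_\bmu\|\le c_a$ and $|\la Gx,x'\ra|\le2\Lambda|x|\,|x'|$;
\item[(ii)] $\pm\la B_\bmu x,x\ra\ge\gamma\|x\|^2$ for $x\in X_\pm$;
\item[(iii)] $\|B_\bmu^{-1}\|\le1/\gamma$ and $\|B_\bmu B_{\bmu'}^{-1}\|=\|B_{\bmu'}^{-1}B_\bmu\|\le3\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from (b) and \eqref{eq:D}. For $x=(v,\pm v)$ the terms on $\omega$ cancel, so that
$\pm\la B_\bmu x,x\ra=2(Dv,v)_\Omega+2\int_0^Ta(v,v;\bmu)\,dt\ge\gamma\|x\|^2$. The sum $X=X_+\oplus X_-$ is orthogonal. For $x=x_++x_-$, symmetry gives $\la B_\bmu x,x_+-x_-\ra\ge\gamma\|x\|^2$, whence $\|B_\bmu^{-1}\|\le1/\gamma$. Finally, $B_\bmu B_{\bmu'}^{-1}=I+(A_\bmu-A_{\bmu'})B_{\bmu'}^{-1}$ has norm at most $1+2\kappa$.
\end{proof}

\subsection{Spectrum of the all-at-once system}
Let $g_1\ge g_2\ge\dots$ be the eigenvalues of $\|v\|_{L^2(\Omega)}^2$ relative to $\|v\|_Y^2$ on $Y_h$. By the min-max principle and Weyl's law for the Neumann Laplacian, $g_j\le C_0j^{-2/n}$, where $C_0\geq1$ depends only on $\Omega$. For the lower bounds of Section \ref{sec:RB}, and only for them, we need a converse inside $\omega$, with some $c_0\in(0,1]$:
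\begin{enumerate}
\item[(R)] for every integer $1\le j\le\Lambda^{n/2}$, the space $Y_h$ has a $j$-dimensional subspace $Y_j$ whose elements vanish outside $\omega$ and satisfy $\|v\|_{L^2(\Omega)}^2\ge c_0j^{-2/n}\|v\|_Y^2$.
\end{enumerate}
If $\omega$ contains a cube, (R) holds for Lagrange elements on shape-regular meshes with $h\Lambda^{1/2}$ sufficiently small. Indeed, one divides the cube into $\lceil j^{1/n}\rceil^n$ equal cubes and interpolates tent functions supported well inside $j$ of them.

\begin{lemma}\label{lem:spectrum}
Assume \textup{(R)}. There are constants $0<b_1\le1\le b_0$ and $\rho\ge1$, depending only on $c_a$, $c_0$ and $\Omega$, with the following property. For every $\bmu$ and every $\beta\in[b_0,b_1\Lambda]$, both $B_\bmu$ and $-B_\bmu$ have at least $N_t$ eigenvalues in $(\beta,\rho\beta]$.
\end{lemma}

\begin{proof}
We take $b_0=\max\{1,2c_a\}$, $b_1=8^{-2/n}c_0/4$ and $\rho=16^{1+2/n}C_0/c_0$. Let $\nu(\beta)$ count the eigenvalues of $B_\bmu$ larger than $\beta\ge b_0$. On their eigenspace, Lemma \ref{lem:basic}(i) gives $|x|^2\ge\beta\|x\|^2/(4\Lambda)$. The eigenvalues of $|x|^2$ relative to $\|x\|^2$ are the $g_j$, each repeated $2N_t$ times. Hence
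\begin{equation}\label{eq:count}
\nu(\beta)\le2N_t(4C_0\Lambda/\beta)^{n/2}.
\end{equation}

Now let $\beta\le b_1\Lambda$, so that $t=(c_0\Lambda/(4\beta))^{n/2}$ lies in $[8,\Lambda^{n/2}]$, and let $j=\lfloor t\rfloor$. On $(S_{N_t}\otimes Y_j)^2$, the form of $G$ is the tensor product of the $L^2(\Omega)$ product with
\[
\begin{pmatrix}\alpha^{-1/2}I&D^T\\ D&-\alpha^{-1/2}I\end{pmatrix}.
\]
This operator has eigenvalues $\pm(\alpha^{-1}+s_i^2)^{1/2}$, where the $s_i$ are the singular values of $D$. At least $N_t/2$ of the $s_i$ are not smaller than $1/\Delta t$, because $\|D\varphi\|_{L^2}\ge\|\varphi\|_{L^2}/\Delta t$ when $\varphi$ vanishes on the even intervals. Thus, on a subspace of dimension at least $jN_t/2\ge tN_t/4$,
\[
\la Gx,x\ra\ge\tfrac12\Lambda|x|^2\ge\tfrac12c_0\Lambda j^{-2/n}\|x\|^2\ge2\beta\|x\|^2 .
\]
Since $2\beta-c_a>\beta$, we obtain $\nu(\beta)\ge tN_t/4$. By \eqref{eq:count}, $\nu(\rho\beta)\le tN_t/8$, and the difference is at least $N_t$. The proof for $-B_\bmu$ is the same.
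\end{proof}

\section{RB for Parabolic Optimal Control Problems: Size and Quasi-Optimality}\label{sec:RB}

This Section contains the main results. We first define the C\'ea constant and compute its order for aggregated spaces. Then we build better spaces, prove that they are optimal, and apply them to the greedy algorithm. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\gamma$, $c_a$, $c_0$ and $\Omega$.

\subsection{Reduced Problem and Enrichment Rules}
Let $Z\ne\{0\}$ be a subspace of $X$, with orthogonal projector $P_Z$. The reduced problem reads: find $x_Z(\bmu)\in Z$ such that
\begin{equation}\label{eq:RB}
\la B_\bmu x_Z(\bmu),z\ra=\la\cF(\bmu),z\ra\qquad\forall z\in Z .
\end{equation}
This is the stationarity condition on $Z$ of the Lagrangian, after elimination of the control. If \eqref{eq:RB} is uniquely solvable, then $x_Z=\Pi x$ with $\Pi=(P_ZB_\bmu|_Z)^{-1}P_ZB_\bmu$. We call $K(Z;\bmu)=\|\Pi\|\ge1$ the \emph{C\'ea constant}, and we set $K(Z;\bmu)=\infty$ in the singular case. The following facts are standard, see \cite{TV,XZ}.

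\begin{lemma}\label{lem:cea}
We have
\begin{equation}\label{eq:K}
K(Z;\bmu)=\sup_{0\ne z\in Z}\frac{\|B_\bmu z\|}{\|P_ZB_\bmu z\|}.
\end{equation}
If $K=K(Z;\bmu)$ is finite, then for all $x\in X$
\begin{equation}\label{eq:cea}
\|x-\Pi x\|\le K\min_{z\in Z}\|x-z\|,\qquad\|B_\bmu(x-\Pi x)\|\le K\min_{z\in Z}\|B_\bmu(x-z)\| .
\end{equation}
If $Z\ne X$, then $K$ is the best constant in each inequality.
\end{lemma}

\begin{proof}
The transpose $\Pi^T=B_\bmu(P_ZB_\bmu|_Z)^{-1}P_Z$ gives \eqref{eq:K}. In the singular case both sides are infinite, since $B_\bmu$ is injective. A projection different from $0$ and $I$ satisfies $\|I-\Pi\|=\|\Pi\|$ \cite{XZ}. The other claims follow from this identity and from $B_\bmu\Pi=\Pi^TB_\bmu$.
\end{proof}

Hence the same number governs the error and the residual, which is the quantity used for certification in \cite{SBR}.

An \emph{enrichment rule of size $m$} is a family of linear maps $T_1,\dots,T_m:X\to X$ such that $x\in\spn\{T_1x,\dots,T_mx\}$ for every $x$. It assigns to the snapshots $x^1,\dots,x^N$ the space
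\[
Z_N=\spn\{T_ix^j:\ 1\le i\le m,\ 1\le j\le N\}.
\]
The maps may depend on the problem and on the discretization. The \emph{constant of the rule} is the supremum of $K(Z_N;\bmu)$ over $\bmu\in\cP$ and over all finite families of nonzero vectors $x^j\in X$. We denote by $K_m$ the infimum of this constant over all rules of size $m$.

As usual for C\'ea constants, all right-hand sides are admitted. If $\omega=\Omega$, every $x\in X$ solves \eqref{eq:HF} for suitable $f$ and $y_d$. For other $\omega$, one has to allow a linear term in the cost as well.

The aggregated spaces of \cite{SBR} correspond to the rule of size four
\begin{equation}\label{eq:agg}
(y,q)\ \longmapsto\ (y,0),\ (q,0),\ (0,y),\ (0,q).
\end{equation}

\begin{theorem}\label{th:agg}
The constant of the rule \eqref{eq:agg} is at most $\kappa+(3\Lambda/\gamma)^{1/2}$. Under \textup{(R)}, it is at least $c\Lambda^{1/2}$.
\end{theorem}

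\begin{proof}
Here $Z=V\times V$ for some $V\subseteq\cQ$. Let $z=(y,q)\in Z$ and $\eta=\|P_ZB_\bmu z\|$. Testing with $(q,y)$ and with $(y,-q)$, and using \eqref{eq:D}, we get
\[
\gamma\|z\|^2+\frac{\Delta t}2\big(|Dy|^2+|D^Tq|^2\big)\le\eta\|z\|,\qquad\alpha^{-1/2}|z|_\omega^2\le\eta\|z\| .
\]
In particular $\|z\|\le\eta/\gamma$. Therefore
\[
\|B_\bmu z\|\le c_a\|z\|+\big(|Dy|^2+|D^Tq|^2\big)^{1/2}+\alpha^{-1/2}|z|_\omega\le\big(\kappa+(3\Lambda/\gamma)^{1/2}\big)\eta,
\]
and the upper bound follows from \eqref{eq:K}.

For the lower bound we may assume $\Lambda\ge4$. By (R), $\dim Y_h\ge\lfloor\Lambda^{n/2}\rfloor$, so there is $v_0\in\cQ$ with $\|v_0\|=1$ and $|v_0|^2\le4C_0/\Lambda$. Let $v_1\in S_{N_t}\otimes Y_1$ be supported on the first time interval, with $\|v_1\|=1$. Testing with $(v_1,v_1)$ gives $\|B_\bmu(v_1,0)\|\ge c_0\Lambda/\sqrt2$. Hence, for one of the two functions $v=v_0\pm\Lambda^{-1/2}v_1$, the vector $z=(v,0)$ satisfies $\|B_\bmu z\|\ge c_0(\Lambda/2)^{1/2}$.

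Take $z$ as the only snapshot, so that $V=\spn\{v\}$. Since $1/2\le\|v\|\le3/2$ and $|v|^2\le C/\Lambda$, Lemma \ref{lem:basic}(i) gives $\|P_ZB_\bmu z\|\le(2\Lambda|v|^2+c_a\|v\|^2)/\|v\|\le C$. We conclude by \eqref{eq:K}.
\end{proof}

\subsection{Space Construction}
Aggregation is stable because $V\times V$ splits along $X_+\oplus X_-$, so that the reduced matrix is quasi-definite in the sense of \cite{Vanderbei}. We will replace $X_\pm$ by definite subspaces adapted to the spectrum of $G$. Splitting a Galerkin basis along the spectral projectors of a reference operator is a known remedy for spectral pollution \cite{LS}. Here it is not sufficient, because the sign of $G$ says nothing about the sign of $B_\bmu$ where $G$ is small. In that region we transfer the splitting $X_+\oplus X_-$ by a dimension count.

Let $M=10\gamma\kappa^2=10c_a\kappa$. Let $H_+$, $H_-$ and $L$ be the spectral subspaces of $G$ for $(M,\infty)$, $(-\infty,-M)$ and $[-M,M]$. We set
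\[
L_+=P_L(X_+\cap H_+^\perp),\qquad L_-=P_L(X_-\cap H_-^\perp).
\]
Let $E$ be the operator equal to $\pm G$ on $H_\pm$ and to $MI$ on $L$, and let $\|x\|_E^2=\la Ex,x\ra\ge M\|x\|^2$. None of these objects depends on $\bmu$.

\begin{lemma}\label{lem:split}
We have $L=L_+\oplus L_-$. Moreover, with $\theta=1/(40\kappa^2)$,
\begin{equation}\label{eq:definite}
\pm\la B_\bmu x,x\ra\ge\theta\|x\|_E^2\qquad\forall x\in L_\pm\oplus H_\pm,\ \forall\bmu\in\cP .
\end{equation}
\end{lemma}

\begin{proof}
An element of $X_+\cap H_+^\perp$ has the form $l+h$, with $l\in L_+$ and $h\in H_-$. Since $\la Gl,h\ra=0$, Lemma \ref{lem:basic} gives
\[
\gamma\big(\|l\|^2+\|h\|^2\big)\le\la B_\bmu l,l\ra+2c_a\|l\|\|h\|-(M-c_a)\|h\|^2\le\la B_\bmu l,l\ra+\frac\gamma2\|l\|^2,
\]
where we used Young's inequality and $M\ge c_a+2c_a\kappa$. Thus $P_L$ is injective on $X_+\cap H_+^\perp$, and $\la B_\bmu l,l\ra\ge\frac\gamma2\|l\|^2$ on $L_+$. In the same way, $P_L$ is injective on $X_-\cap H_-^\perp$, and $\la B_\bmu l,l\ra\le-\frac\gamma2\|l\|^2$ on $L_-$. It follows that $L_+\cap L_-=\{0\}$, while
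\[
\dim L_++\dim L_-\ge(\dim X_+-\dim H_+)+(\dim X_--\dim H_-)=\dim L .
\]
This proves the first claim. For $x=l+h$, with $l\in L_+$ and $h\in H_+$, we have
\begin{align*}
\la B_\bmu x,x\ra&\ge\frac\gamma2\|l\|^2-2c_a\|l\|\|h\|+\|h\|_E^2-c_a\|h\|^2\\
&\ge\frac\gamma4\|l\|^2+\|h\|_E^2-5c_a\kappa\|h\|^2\ \ge\ \theta\|l\|_E^2+\frac12\|h\|_E^2 .
\end{align*}
The other sign is symmetric.
\end{proof}

We can now define the rule. Given $k\ge1$, let $r=\max\{1,2\Lambda/M\}^{1/k}$, so that $\|G\|\le Mr^k$. For $1\le j\le k$, let $H_\pm^j$ be the spectral subspace of $\pm G$ for $(Mr^{j-1},Mr^j]$. By Lemma \ref{lem:split}, $X$ is the direct sum of the $2k$ subspaces
\begin{equation}\label{eq:bands}
L_+\oplus H_+^1,\quad L_-\oplus H_-^1,\quad H_+^2,\quad H_-^2,\quad\dots,\quad H_+^k,\quad H_-^k .
\end{equation}
The \emph{band rule} of size $2k$ maps a snapshot to its components in this decomposition.

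\begin{theorem}\label{th:upper}
For every $Y_h$ and every $k\ge1$, the constant of the band rule of size $2k$ is at most
\[
45\kappa^2\max\{1,2\Lambda/M\}^{1/(2k)} .
\]
In particular, it is at most $90\kappa^2$ for $k=k_*:=\max\{1,\lceil\log_4(2\Lambda/M)\rceil\}$.
\end{theorem}

\begin{proof}
A space $Z$ produced by the rule is a direct sum of subspaces $Z_\pm^j$ of the spaces \eqref{eq:bands}. Write $z\in Z$ as $z_++z_-$, with $z_\pm\in Z\cap(L_\pm\oplus H_\pm)$, and let $z'=z_+-z_-\in Z$. By \eqref{eq:definite} and the parallelogram law,
\begin{equation}\label{eq:infsup}
\la B_\bmu z,z'\ra\ge\theta\big(\|z_+\|_E^2+\|z_-\|_E^2\big)\ge\theta\|z\|_E\|z'\|_E .
\end{equation}
Since $z'\neq0$ for $z\neq0$, the projection $\Pi$ exists.

Let $x\in X$. We decompose it orthogonally as $x=\bar x+\sum_{j\ge2,\pm}x_\pm^j$, with $\bar x\in L\oplus H_+^1\oplus H_-^1$ and $x_\pm^j\in H_\pm^j$. For $j\ge2$, let $w_\pm^j$ be the $E$-orthogonal projection of $x_\pm^j$ onto $Z_\pm^j$. Set $w=\sum w_\pm^j\in Z$ and $e=x-w$. The eigenvalues of $E$ on $H_\pm^j$ differ at most by the factor $r$, so
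\[
\|w\|\le\sqrt r\,\|x\|,\qquad\|e\|\le\sqrt r\,\|x\|,\qquad\|\bar x\|_E\le\sqrt{Mr}\,\|x\| .
\]
Since $G=\pm E$ on $H_\pm^j$, the choice of $w$ gives $\la Ge,z\ra=\la G\bar x,z\ra$ for all $z\in Z$. Hence
\[
|\la B_\bmu e,z\ra|\le\|\bar x\|_E\|z\|_E+c_a\|e\|\|z\|\le\Big(1+\frac{c_a}M\Big)\sqrt{Mr}\,\|x\|\,\|z\|_E .
\]
Now $c_a/M\le1/10$, and \eqref{eq:infsup} applied to $\Pi e$ yields
$\sqrt M\|\Pi e\|\le\|\Pi e\|_E\le44\kappa^2\sqrt{Mr}\,\|x\|$. Since $\Pi x=w+\Pi e$, we obtain $\|\Pi\|\le45\kappa^2\sqrt r$.
\end{proof}

\subsection{Lower Bounds}
We now show that the band rule cannot be improved. The idea is to take a snapshot with the same energy at well separated scales, and to prove that a stable space needs one direction for each scale.

Assume (R), fix $\bmu$ and write $B=B_\bmu$. For $k\ge1$, with the constants of Lemma \ref{lem:spectrum}, let
\[
\tau=(b_1\Lambda/b_0)^{1/k},\qquad R=\tau/\rho,\qquad I_j=(b_0\tau^j,\rho b_0\tau^j]\quad(0\le j\le k).
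\]
Then
\begin{equation}\label{eq:R}
\sqrt R\ge c_1\Lambda^{1/(2k)},\qquad c_1=\big(b_1/(\rho b_0)\big)^{1/2}.
\end{equation}
Suppose that $R>1$ and $1\le N\le N_t$. The intervals satisfy $\inf I_{j+1}=R\sup I_j$, and each contains at least $N$ eigenvalues of $B$. For each $j$, choose $N$ orthonormal eigenvectors with eigenvalues in $I_j$, and divide each by the square root of its eigenvalue. Let $W_j:\mathbb R^N\to X$ have these vectors as columns. We set $W=\sum_jW_j$, and we denote by $U$ the span of all $(k+1)N$ eigenvectors.

\begin{lemma}\label{lem:index}
Let $K\ge1$ and $\sqrt R\ge10K$. Suppose that the Galerkin projection $\Pi$ onto $Z$ exists and satisfies
\[
\|\Pi u\|\le K\|u\|\quad\forall u\in U,\qquad\|B\|^{1/2}\|W-\Pi W\|\le\tfrac12 .
\]
Then the form $\la B\cdot,\cdot\ra$ is positive definite on a subspace of $Z$ of dimension $(k+1)N$.
\end{lemma}

\begin{proof}
Consider the symmetric block matrix $\Gamma_{ij}=(\Pi W_i)^TB\,\Pi W_j=W_i^TB\,\Pi W_j$. For $i<j$,
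\[
\|\Gamma_{ij}\|\le K\|BW_i\|\,\|W_j\|\le K\Big(\frac{\sup I_i}{\inf I_j}\Big)^{1/2}\le KR^{-(j-i)/2}.
\]
Hence $\sum_{j\ne i}\|\Gamma_{ij}\|\le2K/(\sqrt R-1)\le2/9$ for every $i$. By symmetry, the off-diagonal part of $\Gamma$ has norm at most $2/9$. Moreover, $W_i^TBW=I$ and $\|BW_i\|\le\|B\|^{1/2}$, so that
\[
\Big\|\sum_j\Gamma_{ij}-I\Big\|=\|W_i^TB(\Pi W-W)\|\le\frac12 .
\]
Thus $\|\Gamma_{ii}-I\|\le1/2+2/9$, and $\|\Gamma-I\|\le1/2+4/9<1$. The matrix $\Gamma$ is positive definite, which is the claim.
\end{proof}

For a linear rule, the signature of the reduced matrix cannot change as the snapshot moves. Positive and negative directions therefore have to be paid for at the same time, and this gives the exact exponent.

\begin{theorem}\label{th:main}
Assume \textup{(a)--(c)} and \textup{(R)}. For every $m\ge2$,
\[
c\,\Lambda^{1/(2\lfloor m/2\rfloor)}\le K_m\le C\,\Lambda^{1/(2\lfloor m/2\rfloor)},
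\]
where $c$ and $C$ are independent of $m$, $\Delta t$, $\alpha$ and $T$. The lower bound holds already for one snapshot and for any fixed $\bmu$.
\end{theorem}

\begin{proof}
Let $k=\lfloor m/2\rfloor$. The upper bound is Theorem \ref{th:upper}, with a zero map added when $m$ is odd.

Consider a rule of size $m$ with $K(Z_1;\bmu)\le K$ for every single snapshot, and suppose that $\sqrt R\ge10K$. Let $x^+$ be the vector $W$ obtained above for $N=1$, and let $x^-$ be the corresponding vector for $-B$. For $t\in[0,1]$, set
\[
x(t)=(1-t)x^++tx^-\ne0,\qquad Z(t)=\spn\{T_1x(t),\dots,T_mx(t)\}.
\]
Outside a finite set of values of $t$, the space $Z(t)$ has a constant dimension $m'\le m$, and $P_{Z(t)}$ is a rational function of $t$. This function is bounded, so it extends to a continuous family of orthogonal projectors of rank $m'$ on $[0,1]$. Call their ranges $\widehat Z(t)$. By continuity and \eqref{eq:K}, for every $t$,
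\[
x(t)\in\widehat Z(t),\qquad\|Bz\|\le K\|P_{\widehat Z(t)}Bz\|\quad\forall z\in\widehat Z(t).
\]
Hence $K(\widehat Z(t);\bmu)\le K$. In particular, the form $\la B\cdot,\cdot\ra$ is nondegenerate on every $\widehat Z(t)$, so its signature does not depend on $t$.

Lemma \ref{lem:index} at $t=0$ gives at least $k+1$ positive directions. The same lemma for $-B$ at $t=1$ gives at least $k+1$ negative ones. Thus $m\ge2k+2$, which is false. We conclude that $K>\sqrt R/10$, and \eqref{eq:R} completes the proof.
\end{proof}

Thus a bounded constant requires $m\gtrsim\log\Lambda$. The next theorem shows that this remains true when the space is chosen with full knowledge of the solution set, and need not contain any snapshot. We denote by
\[
d_N(\cM)=\inf_{\dim V\le N}\ \sup_{x\in\cM}\dist(x,V)
\]
the Kolmogorov width of a bounded set $\cM\subset X$. The band rule, applied to a basis of an optimal $V$, gives a space of dimension at most $2kN$ whose Galerkin error on $\cM$ is at most $C\Lambda^{1/(2k)}d_N(\cM)$, for every $\bmu$.

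\begin{theorem}\label{th:nonlinear}
Assume \textup{(a)--(c)} and \textup{(R)}, and fix $\bmu$. Let $m\ge1$ and $1\le N\le N_t$, and suppose that $K:=c_1\Lambda^{1/(2m)}/20\ge1$. There is a compact set $\cM\subset X$ with $d_N(\cM)>0$ such that the Galerkin projection onto any space of dimension at most $mN$, if it exists, satisfies
\[
\sup_{x\in\cM}\|x-\Pi x\|>K\,d_N(\cM).
\]
If $\omega=\Omega$, then $\cM$ is the solution set of a problem in which $f$ and $y_d$ depend linearly on finitely many parameters. Moreover, for any $\omega$, there are $N$ vectors such that $K(Z;\bmu)>K$ for every space $Z$ of dimension at most $mN$ that contains them.
\end{theorem}

\begin{proof}
We take $k=m$, so that $\sqrt R\ge20K$ by \eqref{eq:R}. Let $\varepsilon=(2K\|B\|^{1/2})^{-1}$ and
\[
\cM=\{W\xi+\varepsilon u:\ \xi\in\mathbb R^N,\ \|\xi\|_{\ell^2}\le1,\ u\in U,\ \|u\|\le1\}.
\]
This set lies within $\varepsilon$ of the range of $W$, and it contains a ball of radius $\varepsilon$ and of dimension larger than $N$. Hence $d_N(\cM)=\varepsilon$. If the Galerkin error on $\cM$ were at most $K\varepsilon$, we would have $\|W-\Pi W\|\le K\varepsilon$, and $\|\Pi u\|\le2K\|u\|$ on $U$. Lemma \ref{lem:index}, with $2K$ in place of $K$, would give $\dim Z\ge(m+1)N$, a contradiction.

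If $\omega=\Omega$, the equation $\cF=Bx$ with $y_0=0$ determines $f,y_d\in\cQ$ linearly from $x$. For the last claim, take the columns of $W$ and use \eqref{eq:cea}.
\end{proof}

\begin{remark}[The role of the norm and of the test space]
The logarithm belongs to the Galerkin method in the norm $\|\cdot\|$. In the stronger norm $\|\cdot\|_E$, inequality \eqref{eq:infsup} shows that the band rule of size two already has constant at most $44\kappa^2$.

The logarithm also disappears if one gives up the symmetry of \eqref{eq:RB} and uses a preconditioned test space, as in \cite{ZN}. Let $B_0$ be the operator \eqref{eq:HF} for the form $c_a\kappa(\cdot,\cdot)_Y$. Then $\|B_0^{-1}\|\le(c_a\kappa)^{-1}$, and (b) gives $\|B_0-B_\bmu\|^2\le c_a^2(\kappa^2-1)$. Thus $\|I-B_0^{-1}B_\bmu\|^2\le1-\kappa^{-2}$, and testing with $B_0^{-1}Z$ gives a quasi-optimal error for every $Z$.

However, no projection avoids the logarithm if it satisfies both inequalities \eqref{eq:cea}. In the proof of Lemma \ref{lem:index}, the bound $\|B\Pi B^{-1}\|\le K$ then controls the blocks $W_i^TB\Pi W_j$ with $i>j$. One still finds $\|\Gamma-I\|<1$ for the matrix of these blocks, so that $\Pi$ has rank at least $(k+1)N$.
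\end{remark}

\subsection{Greedy Algorithm and A Posteriori Error Estimates}
Let $\cP_h\subseteq\cP$ be a finite training set and let $\cM_h=\{x(\bmu):\bmu\in\cP_h\}$. We write $e_N=x-x_{Z_N}$ for the error and $\mathcal R_N=B_\bmu e_N$ for the residual. The greedy algorithm starts from any parameter in $\cP_h$. At each step, it adds the snapshot at a maximizer of an estimator $\Delta_N$ over $\cP_h$. We fix $\bar\bmu\in\cP$ and consider two estimators, each with its own Hilbert norm:
\begin{align}
\Delta_N(\bmu)&=\|\mathcal R_N(\bmu)\|/\beta^{LB}(\bmu),&\|x\|_\star&=\|B_{\bar\bmu}x\|/\gamma,\label{eq:est1}\\
\Delta_N(\bmu)&=\|B_{\bar\bmu}^{-1}\mathcal R_N(\bmu)\|,&\|x\|_\star&=\|x\| .\label{eq:est2}
\end{align}
Here $\beta^{LB}(\bmu)\in[\gamma,c_a]$ is a coercivity constant of $a(\cdot,\cdot;\bmu)$. For $\alpha=1$, \eqref{eq:est1} is the estimator of \cite{SBR}, while \eqref{eq:est2} is a preconditioned residual as in \cite{ZN}. For affine problems, both admit the usual offline-online decomposition. In both cases $\|x\|\le\|x\|_\star$.

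\begin{theorem}\label{th:greedy}
Run the greedy algorithm with the band rule of size $2k_*$ and with \eqref{eq:est1} or \eqref{eq:est2}. Let $d_j$ be the widths of $\cM_h$ in the corresponding norm $\|\cdot\|_\star$, and let $C_1=810\kappa^5$. Then, for $j\ge1$ and $N\ge2j+1$,
\[
\max_{\cP_h}\|e_N\|_\star\le\sqrt2\,C_1^2\sqrt{d_0d_j}.
\]
If $d_0\le A$ and $d_j\le Aj^{-s}$ for all $j\ge1$, with $s>0$, then $\max_{\cP_h}\|e_N\|_\star\le2\cdot16^sC_1^3AN^{-s}$ for all $N\ge1$.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:basic}(iii) and \ref{lem:cea} and Theorem \ref{th:upper} give, for both estimators,
\[
\|e_N(\bmu)\|_\star\le3\kappa^2\Delta_N(\bmu)\le C_1\dist_\star(x(\bmu),Z_N).
\]
Let $\sigma_N=\max_{x\in\cM_h}\dist_\star(x,Z_N)$, a nonincreasing sequence. Then $\|e_N\|_\star\le C_1\sigma_N$, and the selected snapshots satisfy $\dist_\star(x^{N+1},Z_N)\ge\sigma_N/C_1$.

We repeat the determinant argument of \cite{DPW}, because $Z_N$ is larger than the span of the snapshots. For $l,j\ge1$, consider the components of $x^{l+1},\dots,x^{l+2j}$ orthogonal to $Z_l$, and their Gram matrix. By Gram--Schmidt, its determinant is at least $(\sigma_{l+2j}/C_1)^{4j}$. Its $j$ largest eigenvalues have sum at most $2j\sigma_l^2$. Its $j$ smallest have sum at most $2jd_j^2$, since all these vectors lie within $d_j$ of a space of dimension at most $j$. The inequality of arithmetic and geometric means gives
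\[
\sigma_{l+2j}^2\le2C_1^2\sigma_ld_j .
\]
The first claim is the case $l=1$. For the second, we prove $\sigma_N\le2\cdot16^sC_1^2AN^{-s}$ by induction. For $N\le3$ it follows from $\sigma_N\le d_0$. For $N\ge4$, take $j=\lfloor N/4\rfloor\ge N/8$ and $l=N-2j\ge N/2$.
\end{proof}

\begin{remark}[The steady case]
Steady problems correspond to $N_t=1$, $\cQ=Y_h$, $D=0$ and $\Lambda=\alpha^{-1/2}$. All the proofs above remain valid after deleting the terms that contain $D$ or $\Delta t$. In particular, under (R), the growth $\alpha^{-1/4}$ left open in \cite[Remark 3.3]{GKVW} does occur for aggregated spaces, while the best rule of size four has a constant of order $\alpha^{-1/8}$.
\end{remark}

In the next Section, we show that the lack of quasi-optimality of aggregated spaces is not limited to specially designed snapshots.

\section{A Test Case with Physical Parametrization}\label{sec:test}

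In this Section we treat one example analytically. Let $Y=H_0^1(\Omega)$, $\omega=\Omega$, $\alpha=1$, $T=3\pi/4$, $f=0$ and $y_0=0$. We fix any $Y_h$ of dimension at least two, and we do not assume (R). Let $\phi_1,\phi_2\in Y_h$ be $L^2$-orthonormal eigenfunctions of the discrete Laplacian, with eigenvalues $\lambda_1,\lambda_2$. For $\bmu=(\mu_1,\mu_2)\in[1,2]\times[0,1]$, we take
\[
a(v,w;\bmu)=\frac{\mu_1}{\lambda_1}\int_\Omega\nabla v\cdot\nabla w\,dx,\qquad y_d=(1-\mu_2)\,\psi\,\phi_1+\mu_2\,\phi_2,
\]
where $\psi\in S_{N_t}$ has the values $\psi_i=\sin t_i$, with $t_i=i\Delta t$. The training set is a finite grid $\cP_h=\Xi_1\times\Xi_2$ that contains $(1,0)$ and $(1,1)$. The greedy algorithm starts at $(1,0)$ and uses \eqref{eq:est1}, with $\beta^{LB}$ depending only on $\mu_1$.

\begin{theorem}\label{th:example}
\begin{enumerate}
\item[(i)] Use aggregated spaces, and let $\Xi_1$ have at least $4N$ points. There are $c,\tau_0>0$, depending on $\Xi_1$ and $Y_h$, such that for all $\Delta t<\tau_0$ and $1\le l\le N$,
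\[
\max_{\cP_h}\Delta_l\ge c\,\Delta t^{-1/2},\qquad\max_{\cP_h}K(Z_l;\cdot)\ge c\,\Delta t^{-1/2},\qquad\frac{\|e_l(\mu_1,1)\|}{\|x(\mu_1,1)\|}=1\quad\forall\mu_1 .
\]
\item[(ii)] With the band rule of size $2k_*$, we have $\max_{\cP_h}\|e_N\|\le C\,3^{-N/8}$ for all $N$, with $C$ independent of $\Delta t$ and $\cP_h$.
\end{enumerate}
\end{theorem}

\begin{proof}
The two spatial modes decouple. In this proof, functions of time alone are measured in $L^2(0,T)$. For $\mu_2=0$ the solution is $(y\phi_1,q\phi_1)$, where
\begin{equation}\label{eq:scalar}
(\mu_1+J)\binom yq=\binom0\psi,\qquad J=\begin{pmatrix}D&-I\\I&D^T\end{pmatrix}.
\end{equation}
The symmetric part of $J$ is nonnegative. Hence $\|(s+J)^{-1}\|\le1/s$ for $s>0$, and the same holds for every compression of $J$. In Steps 1--4, constants may depend on $\Xi_1$ and $Y_h$, but not on $\Delta t$.

\emph{Step 1: an inverse inequality.} Eliminating $q=(D+\mu_1)y$ gives, for $1\le i<N_t$,
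\[
-(1+\mu_1\Delta t)\frac{y_{i+1}-2y_i+y_{i-1}}{\Delta t^2}+(1+\mu_1^2)y_i=\sin t_i .
\]
So $y$ and $q$ are linear combinations of the samples of $\sin t$, $\cos t$ and $e^{\pm\zeta t}$, where $\zeta=\zeta(\mu_1,\Delta t)$ tends to $(1+\mu_1^2)^{1/2}$ as $\Delta t\to0$. Let $\mathcal E\subset S_{N_t}$ be the span of all these samples for $\mu_1\in\Xi_1$. The finitely many generating functions converge in $C^1[0,T]$ to linearly independent functions. Thus the Gram matrix of their samples has a nonsingular limit, and for small $\Delta t$
\begin{equation}\label{eq:inverse}
\max_{1\le i\le N_t}|v_i|+\max_{2\le i\le N_t}\frac{|v_i-v_{i-1}|}{\Delta t}\le C\|v\|_{L^2}\qquad\forall v\in\mathcal E .
\end{equation}

\emph{Step 2: the first snapshot.} The functions $\bar y=\frac13\sin t$ and $\bar q=\frac13(\sin t+\cos t)$ satisfy
\[
\bar y'+\bar y=\bar q,\qquad-\bar q'+\bar q+\bar y=\sin t,\qquad\bar y(0)=\bar q(T)=0 .
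\]
The sequence $(\bar y(t_i),\bar q(t_{i-1}))$ therefore solves \eqref{eq:scalar} for $\mu_1=1$ up to $O(\Delta t)$. By stability, the state of the first snapshot is $\psi/3+O(\Delta t)$ in $L^2(0,T)$.

\emph{Step 3: the final value of the reduced adjoint.} Suppose that the first $l\le N$ parameters have $\mu_2=0$. Then $Z_l=(V\otimes\phi_1)^2$, with $V\subseteq\mathcal E$ and $\dim V\le2N$. Let $P_V$ be the $L^2$ projector onto $V$. By Step 2 and \eqref{eq:inverse},
\[
(P_V\psi)_{N_t}=\sin T+O(\Delta t).
\]
Let $J_V$ be the compression of $J$ to $V\times V$. Since $(Dv,w)_{L^2}=v_1w_1+\sum_{i\ge2}(v_i-v_{i-1})w_i$, inequality \eqref{eq:inverse} gives $\|J_V\|\le C$. The reduced solution at $(\mu_1,0)$ is $(y_V,q_V)=(\mu_1+J_V)^{-1}(0,P_V\psi)$. By Cramer's rule,
\[
(q_V)_{N_t}=\frac{\pi(\mu_1)}{\det(\mu_1+J_V)},
\]
where $\pi$ is a polynomial of degree at most $2\dim V-1$. Letting $\mu_1\to\infty$, we see that its coefficient of that degree is $(P_V\psi)_{N_t}$. This coefficient is the divided difference of $\pi$ at any $2\dim V\le4N$ points of $\Xi_1$. As $\sin T\ne0$ and the determinant is bounded, we find $|(q_V)_{N_t}|\ge c$ for some $\mu_1\in\Xi_1$, when $\Delta t$ is small.

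\emph{Step 4: the selection.} We have $(D^Tq_V)_{N_t}=(q_V)_{N_t}/\Delta t$, so $\|D^Tq_V\|_{L^2}\ge c\Delta t^{-1/2}$ for this $\mu_1$. The other terms of the adjoint equation are bounded in $L^2(0,T)$. Hence
\begin{equation}\label{eq:blowup}
\max_{\mu_1\in\Xi_1}\|\mathcal R_l(\mu_1,0)\|\ge c\,\Delta t^{-1/2}.
\end{equation}
At $\mu_2=1$, the right-hand side is orthogonal to $Z_l$. The reduced solution is then zero, the relative error is one, and $\|\mathcal R_l(\mu_1,1)\|\le\sqrt T$. The estimator is convex in $\mu_2$. Thus, for small $\Delta t$, all its maximizers have $\mu_2=0$, and the hypothesis of Step 3 holds for every $l\le N$ by induction. The bound on $K(Z_l;\cdot)$ follows from \eqref{eq:blowup} and from the second inequality in \eqref{eq:cea} with $z=0$. This proves (i).

\emph{Step 5: the widths.} For the mode $\phi_i$, $i=1,2$, the solution is a multiple of $(\varrho\mu_1+J)^{-1}b$, where $\varrho=\lambda_i/\lambda_1$ and $b$ is bounded and independent of $\bmu$. We expand
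\[
(\varrho\mu_1+J)^{-1}b=\sum_{j\ge0}\big(\tfrac32-\mu_1\big)^j\varrho^j\big(\tfrac32\varrho+J\big)^{-j-1}b .
\]
The $j$-th term and its image under $J$ are $O(3^{-j})$, uniformly in $\Delta t$ and $\mu_1$. Truncating both series gives $d_{2j}\le C3^{-j}$ in the norm of \eqref{eq:est1}, and (ii) follows from Theorem \ref{th:greedy}.
\end{proof}

\begin{remark}
The failure comes from aggregation itself. State snapshots do not vanish at $t=T$, so the reduced adjoint misses its final condition, and the resulting jump dominates the residual. The error bound of \cite{SBR} remains valid. Theorem \ref{th:example} concerns the limit $\Delta t\to0$ and does not contradict the convergence observed there with at most $30$ time steps.
\end{remark}

\section{Conclusions}\label{sec:end}

In this work, we determined how the size of a Galerkin reduced space must be traded against its C\'ea constant, for parabolic and steady OCP($\bmu$)s that satisfy (a)--(c). On sufficiently fine meshes, the best linear rule with $m$ functions per snapshot has a constant of order $\Lambda^{1/(2\lfloor m/2\rfloor)}$, and a bounded constant costs a factor of order $\log\Lambda$ in the dimension. Aggregated spaces guarantee well-posedness, but they do not attain this order, and the resulting greedy algorithm can stall as the time step is refined.

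Some questions remain open. For nonlinear constructions, our bounds on the exponent differ by a factor of about two. The band rule uses spectral subspaces of a parameter-independent high-fidelity matrix. We have neither analyzed the cost of approximating them nor tested the rule numerically. Finally, the upper bound does not cover parameter-dependent mass forms or different control and observation domains, where the two-sided definiteness of Lemma \ref{lem:split} would have to be obtained in another way.

\begin{thebibliography}{99}

\bibitem{Binev} P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. \emph{SIAM J. Math. Anal.}, 43:1457--1472, 2011.

\bibitem{DahmenPW} W. Dahmen, C. Plesken, and G. Welper. Double greedy algorithms: reduced basis methods for transport dominated problems. \emph{ESAIM Math. Model. Numer. Anal.}, 48:623--663, 2014.

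\bibitem{Dede} L. Ded\`e. Reduced basis method and a posteriori error estimation for parametrized linear-quadratic optimal control problems. \emph{SIAM J. Sci. Comput.}, 32:997--1019, 2010.

\bibitem{DPW} R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.}, 37:455--466, 2013.

\bibitem{FK} T. F\"uhrer and M. Karkulik. Space-time finite element methods for parabolic distributed optimal control problems. arXiv:2208.09879, 2022.

\bibitem{GS} G. Gantner and R. Stevenson. Applications of a space-time FOSLS formulation for parabolic PDEs. arXiv:2208.09616, 2022.

\bibitem{GKVW} F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner. Quasi-best approximation in optimization with PDE constraints. arXiv:1904.07049, 2019.

\bibitem{GV} A.-L. Gerner and K. Veroy. Certified reduced basis methods for parametrized saddle point problems. \emph{SIAM J. Sci. Comput.}, 34:A2812--A2836, 2012.

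\bibitem{HKS} M. Hinze, C. Kahle, and M. Stahl. A reduced basis method for parabolic PDEs based on a space-time least squares formulation. arXiv:2601.21736, 2026.

\bibitem{Karcher} M. K\"archer, Z. Tokoutsi, M. A. Grepl, and K. Veroy. Certified reduced basis methods for parametrized elliptic optimal control problems with distributed controls. \emph{J. Sci. Comput.}, 75:276--307, 2018.

\bibitem{LS} M. Lewin and \'E. S\'er\'e. Spectral pollution and how to avoid it. \emph{Proc. Lond. Math. Soc.}, 100:864--900, 2010.

\bibitem{LR} R. L\"oscher and M. Reichelt. Coercivity by design: a unified approach to parabolic variational formulations. arXiv:2611.36412, 2026.

\bibitem{Negri} F. Negri, G. Rozza, A. Manzoni, and A. Quarteroni. Reduced basis method for parametrized elliptic optimal control problems. \emph{SIAM J. Sci. Comput.}, 35:A2316--A2340, 2013.

\bibitem{SZ} O. Steinbach and M. Zank. Coercive space-time finite element methods for initial boundary value problems. \emph{Electron. Trans. Numer. Anal.}, 52:154--194, 2020.

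\bibitem{SBR} M. Strazzullo, F. Ballarin, and G. Rozza. A certified reduced basis method for linear parametrized parabolic optimal control problems in space-time formulation. arXiv:2103.00460.

\bibitem{TV} F. Tantardini and A. Veeser. The $L^2$-projection and quasi-optimality of Galerkin methods for parabolic equations. \emph{SIAM J. Numer. Anal.}, 54:317--340, 2016.

\bibitem{Vanderbei} R. J. Vanderbei. Symmetric quasidefinite matrices. \emph{SIAM J. Optim.}, 5:100--113, 1995.

\bibitem{XZ} J. Xu and L. Zikatanov. Some observations on Babu\v ska and Brezzi theories. \emph{Numer. Math.}, 94:195--202, 2003.

\bibitem{ZN} O. Zahm and A. Nouy. Interpolation of inverse operators for preconditioning parameter-dependent equations. \emph{SIAM J. Sci. Comput.}, 38:A1044--A1074, 2016.

\end{thebibliography}

\end{document}
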